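# One-Way Functions from a Single Layer of ORs and Inference in Cause Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a CNF formula, draw a uniformly random assignment and report the truth value of every clause. We show that if learning parity with noise is hard, then so is finding any assignment that produces the same report. This holds even when every clause has four literals and every variable is in at most 32 clauses. Thus there are one-way functions computed by a single layer of OR gates.

The report is a typical observation in one of the cause networks introduced by Moitra. We show that for every fixed width $k\ge 4$, explaining such an observation is hard already at degree $O(2^{k/2})$. This is exponentially below the degree up to which the Lovász Local Lemma lets us satisfy all of the clauses. Our main tool is a percolation gadget that discloses the parity of many hidden variables, even though each false clause gives away everything it contains.

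## 1 Introduction

### 1.1 Background

In this paper we study how hard it is to explain data generated by a very simple graphical model. A *$(k,d)$-network* $\Phi$ is a list of clauses, each an OR of $k$ literals on distinct hidden variables, in which every variable belongs to at most $d$ clauses. An assignment $x$ produces the *observation* $\Phi(x)$, which lists the truth value of each clause. An *explanation* of an observation $y$ is an assignment $x'$ with $\Phi(x')=y$. With a uniformly random $x$, this is a cause network in the sense of Moitra [M]. We ask:

**Question 1.1.** Given $\Phi$ and $\Phi(x)$ for a uniformly random $x$, can we efficiently find an explanation?

There is a reason to hope that we can, whatever $k$ and $d$ are. A false clause tells us the value of each of its variables. So a variable that is constrained by many clauses tends to be given away by one of them, and a variable that stays hidden tends to be weakly constrained. An adversary who chooses the observation can avoid this tradeoff and encode 3-SAT. An observation drawn from the model is subject to it.

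Moitra [M] gave an algorithm for the harder task of sampling from the posterior distribution, for constants $k\gtrsim 70\log d$. It requires a regularity condition on the observation, whose role is to ensure that each true clause keeps most of its variables once we substitute the values given away by the false clauses. A sample from a large network need not have this property.

The observation in which every clause is true is now well understood. Moser and Tardos [MT] find an explanation whenever $d\le 2^k/(ek)$. After a long line of work, including that of Wang and Yin [WY], Liu, Wang, Yin, Zhang and Zhou [LWYZZ] showed how to sample an explanation whenever $d\le 2^{k/2}/(2\sqrt e\,k)$, in expected time polynomial in all of the parameters. See also [A, JMP]. Bezáková et al. [BGGGS] showed that approximate counting and sampling are NP-hard once $d\ge 5\cdot 2^{k/2}$. However, their result concerns an observation that is exponentially unlikely and trivial to explain. This leaves a second question:

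**Question 1.2.** Does the condition of the Lovász Local Lemma make it easy to explain a typical observation?

We can also read Question 1.1 as a question in cryptography: can a one-way function have depth one? Applebaum, Ishai and Kushilevitz constructed one-way functions in which each output depends on four inputs [AIK1], and then on three [AIK3, AIK4]. Two is impossible because 2-SAT is easy. Their outputs are low-degree polynomials over $\mathbb F_2$, and the constructions depend on masking one bit with another by an XOR. Writing these polynomials out as separately observed clauses exposes the masks. Goldreich and Izsak [GI] constructed monotone one-way functions, but with circuits of larger depth. We know of no earlier construction from a single layer of ORs and ANDs, even of unbounded width.

### 1.2 Our Results

We answer both questions in the negative, under the standard assumption that learning parity with noise (LPN) is hard at noise rate $1/4$. Call a polynomial time samplable distribution on networks *one-way* if every polynomial size circuit family, given $\Phi$ and $\Phi(x)$ for a uniform $x$, finds an explanation with only negligible probability.

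**Theorem 1.3.** *Assuming LPN, there is a one-way distribution on $(4,32)$-networks.*

**Theorem 1.4.** *Assuming LPN, there is an absolute constant $C$ such that for every fixed $k\ge4$ there is a one-way distribution on $(k,C2^{k/2})$-networks.*

Both follow from Theorem 6.4, which says more: typical observations are computationally indistinguishable from observations that have no explanation. We have not tried to optimize $C$ or the size of the networks.

Our starting point is a parity check on four variables, written as eight clauses. Half of the time it shows us only that the parity is even, and half of the time it shows us all four variables. We put such a check at each vertex of a graph of degree four, with variables on the edges. The even vertices form a site percolation with parameter $1/2$, which is above the critical value $1/3$. Changes can be routed through the giant cluster without affecting the observation. This lets us disclose a sum of secret-shared bits and, with high probability, nothing else about those bits.

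Next we make a linear system robust to a small constant rate of leaked unknowns and missing equations. This is what allows us to reach degree $O(2^{k/2})$, where only a sparse random part of the network matters. Finally we feed the linear system with triples $(a,b,ab)$. Most of these are partly or wholly given away, but what survives is still the seed of a pseudorandom generator.

Several of these ideas come from elsewhere. Our parity checks behave like the fusion gates of linear optics [BR], and using percolation to overcome the failure of such gates is due to Kieling, Rudolph and Eisert [KRE]. The recursion in Section 4 is modeled on concatenation arguments for fault tolerance [AB, AGP] and leakage resilience [AIS]. Generating noise by ANDs and recycling the unused entropy is from [AIK2, AIK3]. Joining two blocks of about $k/2$ variables into a clause is how [BGGGS] reach degree $O(2^{k/2})$.

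### 1.3 Further Applications

Every sample from the posterior is an explanation. So for the networks above, the output of any efficient sampler has expected total variation distance $1-o(1)$ from the posterior. In Theorem 1.4 this happens although each hidden variable lies in a false clause with probability only $O(2^{-k/2})$.

When the width is allowed to grow, no logarithmic relation between $k$ and $d$ is enough:

**Corollary 1.5.** *Assuming LPN, for every constant $A$ there is a one-way distribution on $(k,d)$-networks with $k\ge A\log d$, where $k$ is logarithmic in the size of the network.*

Thus the polynomial dependence on $k$ and $d$ achieved in [LWYZZ] cannot be extended to typical observations, even when $k\ge 70\log d$.

## 2 Preliminaries

We identify truth values with $\mathbb F_2$, and logarithms are in base two. The security parameter is $m$. *Indistinguishable* means that polynomial size circuits have negligible advantage. We ignore the exponentially small errors that come from sampling with fair coins.

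**Assumption 2.1 (LPN).** Fix any constant $0<\zeta<1$. Let $M$ be a uniformly random $\lfloor(1-\zeta)n\rfloor\times n$ matrix over $\mathbb F_2$, and let $e\in\mathbb F_2^n$ have independent Bernoulli$(1/4)$ entries. Then $(M,Me)$ is indistinguishable from $(M,u)$ for a uniform $u$.

This is the parity-check form of LPN with linearly many samples. It follows from the hardness of the usual search problem by standard reductions [BFKL, AIK3, MM].

We also use Hoeffding's inequality and the leftover hash lemma [HILL]. The latter says that if $t$ is uniform on a set of at least $2^{\ell+s}$ vectors and $M$ is a uniformly random matrix with $\ell$ rows, then $(M,Mt)$ is within total variation distance $2^{-s/2}$ of uniform.

We build our networks out of checks. A *check* consists of a few hidden variables and a set of forbidden assignments to them. It contributes one clause for each forbidden assignment, false on exactly that assignment. Its *outcome* is the list of truth values of its clauses. Either the check *passes* and all of its clauses are true, or it *fails* and the false clause displays all of its variables. We can *pad* a check to a larger width with fresh variables that its predicate ignores.

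## 3 A Percolation Gadget

### 3.1 Observing a Sum

**Definition 3.1.** A *gadget with $q$ ports* is a connected loopless multigraph of maximum degree four. It has $q$ distinguished vertices of degree at most three, called *ports*, and one further distinguished vertex, called the *root*.

To *observe the sum* of hidden variables $w_1,\dots,w_q$, we attach $w_j$ to port $j$ and put a fresh hidden variable on each edge. At each vertex we place a check that forbids the variables at that vertex from having odd parity. Each check has at most four variables.

A vertex other than the root is *open* if its check passes, and *closed* otherwise. A *cluster* is a connected component of open vertices. A port is *isolated* if it is closed, or if its cluster contains no other port and no neighbor of the root.

**Lemma 3.2.** *Every gadget has the following properties.*

1. *The outcomes of its checks determine $w_1+\dots+w_q$.*
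2. *For any fixed $w$ and uniform edge variables, the vertices other than the root are open independently with probability $1/2$.*
3. *If we flip the variables attached to an even number of ports in one cluster, then we can flip some edges of that cluster so that no outcome changes.*
4. *If port $j$ is isolated, then the outcomes determine $w_j$.*

*Proof.* For (1), add up the parities of all the vertices. Each edge is counted twice. For (2), the edges of a spanning tree can be set to give any parities away from the root, so the affine map from edge variables to these parities is onto.

For (3), pair up the ports and flip a path inside the cluster for each pair. Every parity is preserved, and only passing checks are touched.

For (4), a closed port displays $w_j$. If the port is open, every edge leaving its cluster ends at a closed vertex and is displayed. Adding up the parities in the cluster shows that $w_j$ is the sum of these edges. ∎

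### 3.2 How Many Ports Stay Hidden?

Given a threshold $K$, call a port *live* if it lies in a cluster with at least $K$ vertices. Call the gadget *clean* if all live ports lie in the same cluster and all other ports are isolated. Let $\theta=(3-\sqrt5)/2>1/3$, which is the solution in $(0,1)$ of
$$\theta=\tfrac12\big(1-(1-\theta)^3\big).$$

The next lemma is a version of standard facts about percolation on random regular graphs (see [J]). We include a proof because we need to control the ports.

**Lemma 3.3.** *For every $q$ and $\eta>0$ there are a threshold $K$ and a distribution on gadgets with $q$ ports and a fixed number of vertices, with the following properties. The gadget is clean with probability at least $1-\eta$. The indicators of the ports being live are within total variation distance $\eta$ of independent Bernoulli$(\theta)$ variables.*

*Proof.* We may assume that $q$ is even, by adding a port that we then ignore. Take $N$ vertices, give each port three half-edges and each other vertex four, and match the $D=4N-q$ half-edges uniformly at random. Delete any loops. We will choose $K$ large, and then $N$ large.

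A set of $s$ vertices with an even number $D'$ of half-edges is matched to itself with probability
$$\binom{D/2}{D'/2}\Big/\binom{D}{D'}\le\binom{D}{D'}^{-1/2}\le\binom Ns^{-3/2},$$
where both inequalities follow from Vandermonde's identity. So the graph is disconnected with probability at most $\sum_{1\le s\le N/2}\binom Ns^{-1/2}=o(1)$. In that event we use a path instead. It now suffices to analyze the random matching, with vertices open independently with probability $1/2$.

We explore the cluster of a port in steps. Call an unmatched half-edge *pending* if it is at an open vertex found so far. Each step matches one pending half-edge and reveals whether the vertex it reaches is open. A step is a *collision* if it reaches a port, the root or a vertex seen before. A collision lowers the number of pending half-edges by at most two. Any other step changes it by $+2$ or $-1$, with equal probability.

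First explore each port until its cluster is exhausted or has $K$ vertices. This takes at most $4qK$ steps in total, so with probability $1-o(1)$ there is no collision. In that case every port that is not live is isolated. Moreover the explorations can be coupled, with error $o(1)$, to independent site percolations on the ternary tree. There the probability that the cluster of the initial vertex has at least $K$ vertices tends to $\theta$ as $K\to\infty$. This proves the second property.

Now fix two ports and let $T=\lfloor N^{2/3}\rfloor$. Starting afresh, explore the first port for up to $T$ steps. If this reaches the second port, then the second port is closed or in the same cluster. Otherwise explore the second port for up to $T$ steps, stopping if it meets the first cluster.

For large $N$, each step is a collision with conditional probability at most $1/10$. So in each exploration the number of pending half-edges dominates a random walk with independent increments in $[-2,2]$ of mean $1/4$. By Hoeffding's inequality, except with probability $O(e^{-K/512})$, both walks are at least $j/8$ at every time $j\ge K-1$.

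Suppose this holds and the two ports are live and in different clusters. Then both explorations last $T$ steps, and the first leaves at least $T/8$ pending half-edges. But when there are that many, each step of the second exploration hits one of them with conditional probability at least $T/(32N)$. Hence the two ports are live and in different clusters with probability at most
$$O(e^{-K/512})+e^{-T^2/(32N)}.$$
A union bound over pairs of ports proves the first property. ∎

## 4 Protecting a Linear System

Our gadgets have constant size, so a constant fraction of them will leak. In the networks of Theorem 1.4, a constant fraction of the equations will also be missing. In this section we prepare a linear system for both kinds of fault.

A *system* is a set of homogeneous linear equations over $\mathbb F_2$, viewed as a bipartite graph whose *nodes* are the unknowns and the equations. We require every node to have degree between one and three. Some unknowns are designated as *terminals*.

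**Definition 4.1.** Suppose some nodes are marked as *leaked* and some as *erased*. A *safe solution* satisfies every equation, and vanishes on every leaked unknown and on every unknown of a leaked equation. A *weak solution* satisfies every equation that is not erased and contains no erased unknown.

Safe solutions will be changes that an observer cannot see. Conversely, any change that the observer cannot see will be a weak solution.

### 4.1 Sharing and Copying

We use two operations on systems. In each, every old node is replaced by at most $30$ new nodes, which we call its *children*.

**Sharing.** Replace each non-terminal unknown by five *shares*. Replace each terminal by a single share, which is the new terminal. Replace an equation of degree $r$ by a cycle of $5r$ equations, with a new unknown on each edge of the cycle that appears in the equations at its two ends. Put each share of each of the $r$ old unknowns into a different equation of the cycle.

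**Copying.** Replace each equation by five copies. Replace an unknown of degree $r$ by a cycle of $5r$ copies, with an equation on each edge of the cycle saying that its ends are equal. Each copy of each of the $r$ old equations uses a different copy of the unknown. One copy of each terminal is the new terminal.

Both operations preserve the degree bounds. Given marks on the new system, we mark the old one as follows.

| | Sharing | Copying |
|---|---|---|
| A non-terminal is leaked if | at least two children are leaked | some child is leaked |
| A non-terminal is erased if | some child is erased | at least two children are erased |
| A terminal is leaked if | its child, or an equation containing its child, is leaked | some child is leaked |
| A terminal is erased if | its child is erased | some child is erased |

**Lemma 4.2.** *For either operation, every safe solution of the old system yields a safe solution of the new one, and every weak solution of the new system yields a weak solution of the old one. In both cases the values of the terminals are preserved.*

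*Proof.* Consider sharing, and take a safe solution of the old system. If an unknown has value one, then neither it nor any of its equations is leaked. We claim that it has a share that is not leaked and lies in no leaked equation. For a terminal this is the marking rule. For a non-terminal, at most one share is leaked and each of its at most three cycles rules out at most one more. Set one such share to one for each of these unknowns, and set all other shares to zero.

On the cycle of a leaked equation all shares are now zero, and we set the edges to zero. On any other cycle, an even number of equations contain a nonzero share, and none of those equations is leaked. The cycle has at most one leaked node, so it stays connected when that node is removed. Pairing up these equations along what remains gives values for the edges, and hence a safe solution.

Given a weak solution of the new system, give each old unknown the sum of its shares. If an old equation and its unknowns are not erased, then every equation on its cycle holds. Their sum is the old equation.

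Now consider copying. A safe solution of the old system gives one of the new system by assigning each copy the value of its parent.

Given a weak solution of the new system, take an old unknown that is not erased. At most one node on its cycle is erased, so its unerased copies all have the same value, and we give it that value. Give an erased terminal the value of the new terminal, and give other erased unknowns any value. If an old equation and its unknowns are not erased, then at most $1+3$ of its five copies are erased or contain an erased unknown. A remaining copy shows that the equation holds. ∎

### 4.2 Iterating the Operations

Let $H$ be an $\ell\times 3m$ matrix over $\mathbb F_2$ with $1\le\ell\le3m$. The *base system* has unknowns $u_{j,0},\dots,u_{j,\ell+1}$ for each column $j$, with terminal $u_{j,0}$. Its equations are
$$u_{j,i-1}+u_{j,i}=0\quad(1\le i\le\ell+1)\qquad\text{and}\qquad\sum_jH_{ij}u_{j,i+1}=0\quad(1\le i\le \ell).$$
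We drop empty equations, and break up long ones by introducing partial sums. The solutions correspond to the vectors in $\ker H$. Let $e_j$ denote the equation $u_{j,0}+u_{j,1}=0$.

Let $\Sigma$ be the result of $\lceil\log m\rceil$ rounds, each consisting of sharing followed by copying. Its size is polynomial in $m$. Marks on $\Sigma$ induce marks on every earlier system. We make the arbitrary choices by a fixed rule, so that the part of $\Sigma$ descended from $u_{j,0}$, $e_j$ and $u_{j,1}$ looks the same for every $j$ and every $H$.

Call a random set of nodes *$\epsilon$-sparse* if, for every $s$, it contains any given $s$ nodes with probability at most $\epsilon^s$.

**Lemma 4.3.** *Suppose the leaked nodes and the erased nodes of $\Sigma$ are each $\epsilon$-sparse, with $\epsilon\le10^{-6}$. Then in the base system:*

1. *With probability $1-2^{-\Omega(m)}$, no non-terminal node is marked.*
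2. *Each terminal is marked with probability at most $4000\epsilon$.*
3. *The marks on $u_{j,0}$ depend only on the marks on the descendants of $u_{j,0}$ and $e_j$.*

*Proof.* Treat the two kinds of mark separately, and first consider only non-terminals. Their children are non-terminals, and distinct nodes have disjoint sets of children. By a union bound, the rule "some child" turns sparsity $p$ into $30p$, and the rule "at least two children" turns it into $\binom{30}2p^2$. A round applies each rule once, so it turns $p$ into at most $4\cdot10^5p^2$. After undoing $i$ rounds the sparsity is therefore at most $2^{1-2^i}\epsilon$. This gives (1).

Halfway through undoing a round, the sparsity is at most $30$ times what it was at the start. So the sparsities of all the levels sum to at most $62\epsilon$. A terminal is marked only if the next terminal is marked, or one of at most $30$ specified non-terminals of the next system is. Each kind of mark thus has probability at most $\epsilon+30\cdot62\epsilon$, which gives (2).

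By induction, every equation that contains the $j$th terminal at any level descends from $u_{j,0}$ or $e_j$. Together with the marking rules this gives (3). ∎

## 5 Building the Network

### 5.1 Clouds and Links

We now turn $\Sigma$ into a network. There is a *narrow* version for Theorem 1.3 and a *wide* version for Theorem 1.4, and we analyze them together. The constants $L$ and $Q$ will be fixed in Lemma 5.1. A *register* is a set of $Q$ hidden variables, and its *value* is their sum.

Each node of $\Sigma$ gets a *cloud* of *sites*, except that the terminals are grouped into $m$ consecutive *triples* and each triple shares one cloud. A site $\tau$ in the cloud of an unknown $u$ holds a register $u_\tau$. A site $\sigma$ in the cloud of an equation $e$ holds a register $z_{\sigma,u}$ for each unknown $u$ of $e$. The checks are placed on two kinds of *links* between sites.

- Whenever $u$ appears in $e$, every site $\sigma$ of $e$ is linked to every site $\tau$ of $u$. This link carries two gadgets, which observe $z_{\sigma,u}+u_\tau$ and $\sum_{u'\in e}z_{\sigma,u'}$.
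- A *source link* joins a site $\tau$ of a triple to a new site that has no other link. It has three hidden variables $(a,b,c)$ of its own, called *source bits*, and a *product check* that forbids $c\ne ab$. It also carries three gadgets, each observing the sum of one source bit and the corresponding register of $\tau$.

Each variable of a register gets its own port, and all gadgets are drawn independently using Lemma 3.3. Every link also carries a check on four fresh variables that forbids everything, and so always fails.

In the **narrow version**, each cloud has one site, each triple has one source link, and all checks are padded to width four. We regard all sites and links as *on*. A parity check or product check has eight clauses, and no variable is in more than four of them. The remaining checks have sixteen clauses, on variables used nowhere else. So this is a $(4,32)$-network.

In the **wide version**, let $\kappa=\lfloor(k-4)/2\rfloor$ and $\lambda=2^{-\kappa}$. Assume that $L$ is a power of two and $1/\lambda\ge4L$. Each cloud has $L/\lambda$ sites, and each site of a triple has $1/(4L\lambda)$ source links. Every site gets $\kappa$ hidden variables called *switches*. A site is *on* if its switches are all false, and a link is on if both its ends are.

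We pad all checks to width $k-2\kappa\in\{4,5\}$, and then add the $2\kappa$ switches at the ends of a link, as positive literals, to each clause on that link. So the checks on a link work as before when it is on, and all their clauses are true when it is off. The check that always fails shows which links are on.

Every clause now has width $k$. A link carries $O(1)$ clauses and a site has at most $10L/\lambda$ links. Each hidden variable belongs to one site or one link, so the degree is $O(2^{k/2})$.

### 5.2 The Faults Are Sparse

The *environment* $\omega$ consists of the gadgets, the values of the switches, and the open vertices of every gadget on a link that is on. Call a variable *movable* if it is at a live port in every gadget that contains it and lies on a link that is on. The environment marks the nodes of $\Sigma$:

- A node is **erased** if its cloud, or the cloud of one of its neighbors, has no site that is on.
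- A node is **leaked** if some register in its cloud has no movable variable, or if some link at its cloud is on and carries a gadget that is not clean.

**Lemma 5.1.** *Let $\epsilon=10^{-9}$. We can choose $L$, $Q$ and the distributions on gadgets, independently of $k$ and $m$, so that in both versions the leaked nodes and the erased nodes are each $\epsilon$-sparse.*

*Proof.* By Lemma 3.2(2), the gadgets with their open vertices are independent of each other and of the switches. The graph of clouds has degree at most nine, and nodes whose clouds are pairwise at distance at least three have independent marks. Among any $s$ nodes we can greedily find $s/300$ such nodes. So it suffices to bound the probability of each mark by $p=\epsilon^{300}$.

A node is erased with probability at most $4e^{-L}$, and we choose $L$ to make this at most $p$.

At a given cloud, the expected number of sites and links that are on is at most $11L^2$. So it is at most $r=\lceil33L^2/p\rceil$, except with probability $p/3$. Registers at sites that are off consist of movable variables. We are thus left with at most $3r$ registers and $3r$ gadgets.

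If ports were live independently with probability $\theta$, some register would lack a movable variable with probability at most $3r(1-\theta^{3r})^Q$. Choose $Q$ to make this at most $p/3$. Finally apply Lemma 3.3 with $\eta=p/(18r)$. Its two errors, summed over the gadgets, contribute at most $p/3$. ∎

Now pass these marks back to the base system. We call:

- the environment *good* if no non-terminal of the base system is marked;
- a triple *exceptional* if one of its terminals is marked in the base system;
- a coordinate $j\in[3m]$ *free* if $u_{j,0}$ is not leaked and, on every source link of its triple that is on, the source bit for $j$ is at a live port.

By Lemma 4.3, the environment is good with probability $1-2^{-\Omega(m)}$. Notice also that a terminal marked in $\Sigma$ carries the same mark in the base system.

### 5.3 What Does the Observation Reveal?

Let $t=t(x)\in\mathbb F_2^{3m}$ list the values of the terminal registers. We read each triple at the first site of its cloud that is on, or at its first site if none is. Write $t^{(i)}$ for the $i$th triple. If a source link of this triple is on, its *offset* is $(a,b,c)+t^{(i)}$. By Lemma 3.2(2), conditioned on the environment, $t$ and the offsets are independent and uniform.

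Let the *linear part* of an observation be the outcomes of all checks other than the product checks. The next two lemmas say roughly that it reveals $Ht$ and the coordinates that are not free, and no more.

**Lemma 5.2.** *Let $\omega$ be good and let $\delta\in\ker H$ be supported on free coordinates. There is a vector $\Delta$, depending only on $\omega$ and $\delta$, with the following property. If $x$ has environment $\omega$, then $x+\Delta$ has the same environment, offsets and linear part as $x$, and $t(x+\Delta)=t(x)+\delta$.*

*Proof.* The vector $\delta$ extends to a safe solution of the base system. By Lemma 4.2 it gives a safe solution $\delta'$ of $\Sigma$.

For every $u$ with $\delta'_u=1$, flip one movable variable in each register $u_\tau$ and each register $z_{\sigma,u}$. These variables exist because neither $u$ nor its equations are leaked. For every $j$ with $\delta_j=1$, flip the source bit for $j$ on each source link that is on. This adds $\delta$ to $t$ and preserves the offsets.

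Consider a gadget on a link that is on. The sum it observes has not changed, so an even number of its ports were flipped. All of them are live. If there are any, the link is at the cloud of a node that is not leaked, so the gadget is clean and they lie in one cluster. We finish by applying Lemma 3.2(3) to each such gadget. ∎

**Lemma 5.3.** *Suppose $x$ has a good environment, and $x'$ has the same linear part as $x$. Then there is a $\delta\in\ker H$ such that, for every triple $i$ that is not exceptional:*

1. *On each of its source links that is on, the source bits of $x$ and $x'$ differ by $\delta^{(i)}$.*
2. *The vector $\delta^{(i)}$ vanishes on the coordinates that are not free.*

*Proof.* The same links are on under $x$ and $x'$. By Lemma 3.2(1), every sum observed on these links vanishes on the difference $x+x'$. In what follows, register values refer to this difference, and a site is on if it is on under $x$.

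Suppose an unknown $u$ is not erased. Then one of its equations has a site $\sigma$ that is on, and $u_\tau=z_{\sigma,u}$ for every site $\tau$ of $u$ that is on. Call this common value $\delta'_u$, and set $\delta'_u=0$ for erased unknowns. If an equation $e$ and its unknowns are not erased, take a site $\sigma$ of $e$ that is on. Then
$$\sum_{u\in e}\delta'_u=\sum_{u\in e}z_{\sigma,u}=0.$$
So $\delta'$ is a weak solution of $\Sigma$.

Lemma 4.2 gives a weak solution of the base system. Let $\delta_j$ be its value on $u_{j,1}$. Since the environment is good, $\delta\in\ker H$. Moreover $\delta_j$ is the value of $\delta'$ on the $j$th terminal unless $u_{j,0}$ is erased. Now (1) follows from the sums observed on the source links.

If a coordinate $j$ of a non-exceptional triple is not free, then on some source link that is on, its source bit is at a port that is not live. That gadget is clean, so the port is isolated. By Lemma 3.2(4), $x$ and $x'$ agree on this source bit. Hence $\delta_j=0$, which proves (2). ∎

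## 6 Hardness of Inference

### 6.1 Choosing the Matrix

Let $\omega_i$ be the part of the environment on the links at the clouds of descendants of $u_{j,0}$ and $e_j$, for $j$ in triple $i$. We include the switches at both ends of these links. By Lemma 4.3(3), $\omega_i$ determines whether the triple is exceptional and which of its coordinates are free.

Let $\Lambda_i$ consist of $\omega_i$, the offsets and the outcomes of the product checks of triple $i$, and the coordinates of $t^{(i)}$ that are not free. Write $\Lambda=(\Lambda_1,\dots,\Lambda_m)$. Let $S_i\subseteq\mathbb F_2^3$ be the set of values of $t^{(i)}$ consistent with $\Lambda_i$. Set $\rho=1/500$ and $\gamma=\rho/60$.

**Lemma 6.1.** *The pairs $(t^{(i)},\Lambda_i)$ are independent and identically distributed. Their distribution does not depend on $H$ and can be sampled in polynomial time. Moreover:*

1. *Given $\Lambda_i$, the vector $t^{(i)}$ is uniform on $S_i$, and either $|S_i|\le4$ or $S_i=\mathbb F_2^3$.*
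2. *A triple is exceptional with probability at most $\gamma$.*
3. *With probability at least $\rho$, the set $S_i$ is a translate of $\{(a,b,ab):a,b\in\mathbb F_2\}$.*

*Proof.* Adjacent nodes have equal or adjacent parents. So $\omega_i$ involves only the source links of the triple and the clouds of descendants of $u_{j,0}$, $e_j$ and $u_{j,1}$. These parts of the network are disjoint for different triples, and their shape does not depend on $i$ or $H$. This proves the opening claims.

The vector $t^{(i)}$ is uniform given $\omega_i$, the offsets and the padding variables. The rest of $\Lambda_i$ is a function of these and $t^{(i)}$, and the displayed padding variables do not constrain $t^{(i)}$. Hence $t^{(i)}$ is uniform on $S_i$. If some source link is on, its product check leaves at most four possibilities. Otherwise $S_i$ is a subcube. This proves (1). Part (2) follows from Lemma 4.3, since $12000\epsilon\le\gamma$.

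For (3), let $X$ count the source links of the triple that are on. In the narrow version $X=1$. In the wide version $\mathbf E[X]=1/4$ and $\mathbf E[X(X-1)]\le\frac1{16}+\frac1{16L}$, so
$$\Pr[X=1]\ge\mathbf E[X]-\mathbf E[X(X-1)]\ge\tfrac18.$$
Given $X=1$, the three source bits are at live ports with probability at least $1/27$, and independently the product check passes with probability $1/2$. If in addition the triple is not exceptional, then $S_i$ has the required form. Finally $1/432-\gamma\ge\rho$. ∎

Let $c_i$ be the third coordinate of $t^{(i)}$, and define
$$\alpha=\Pr[\Lambda_i\text{ does not determine }c_i],\qquad\beta=\mathbf E\log\big|\{v\in S_i:v_3=c_i\}\big|.$$
By Lemma 6.1(3) we have $\rho\le\alpha\le1$ and $\rho\le\beta\le2$. Choose integers $\ell_1$ and $\ell_2$ with
$$\alpha-3\gamma\le\ell_1/m\le\alpha-\gamma,\qquad\beta-3\gamma\le\ell_2/m\le\beta-\gamma.$$
For large $m$ we can find them with probability $1-2^{-m}$ by estimating $\alpha$ and $\beta$ from samples. From now on we treat them as fixed.

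Our matrix $H$ has $\ell=\ell_1+\ell_2$ rows and is defined by
$$Ht=(H_1c,\;H_2t),$$
where $c=(c_1,\dots,c_m)$, and $H_1\in\mathbb F_2^{\ell_1\times m}$ and $H_2\in\mathbb F_2^{\ell_2\times3m}$ are uniformly random. This completes the description of our distribution on networks.

**Lemma 6.2.** *Assuming LPN, $(H,\Lambda,Ht)$ is indistinguishable from $(H,\Lambda,h)$ for a uniform $h\in\mathbb F_2^\ell$.*

*Proof.* Given $\Lambda$ and $c$, the vector $t$ is uniform on a product set. By Hoeffding's inequality this set has size at least $2^{(\beta-\gamma/2)m}$, except with probability $2^{-\Omega(m)}$. So by the leftover hash lemma we may replace $H_2t$ by a uniform vector, with error $2^{-\Omega(m)}$.

It remains to replace $H_1c$. Let $n=\lfloor(\alpha-\gamma/2)m\rfloor$, so that $\ell_1\le(1-\gamma/3)n$ for large $m$. Take an LPN challenge $(M,g)$ with $n$ columns and keep $\ell_1$ of its rows. Sample $\Lambda$, and let $p_i=\Pr[c_i=1\mid\Lambda_i]$. By Lemma 6.1(1), $p_i\in[1/4,3/4]$ whenever $c_i$ is undetermined. Except with probability $2^{-\Omega(m)}$ there are at least $n$ such indices, and we let $I$ be the first $n$.

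Place $M$ in the columns $I$ of $H_1$, and fill the other columns at random. Draw independent bits $f_i$, with mean $2p_i-1/2$ for $i\in I$ and mean $p_i$ otherwise. Output $g+H_1f$.

If $g=Me$, the output is $H_1(e+f)$, where $e$ is extended by zeros. Here $e+f$ has exactly the conditional distribution of $c$. If $g$ is uniform, then so is the output. ∎

Let $S_i^+=\mathbb F_2^3$ if triple $i$ is exceptional, and let $S_i^+=S_i$ otherwise.

**Lemma 6.3.** *With probability $1-2^{-\Omega(m)}$ we have $\prod_i|S_i^+|\le2^{\ell-\gamma m/2}$.*

*Proof.* By the chain rule, $\mathbf E\log|S_i|$ is $\beta$ plus the conditional entropy of $c_i$ given $\Lambda_i$. A Bernoulli$(1/4)$ bit has entropy less than $5/6$. So by Lemma 6.1(3) this conditional entropy is at most $\alpha-\rho/6=\alpha-10\gamma$. Exceptional triples add at most $3\gamma$, and hence
$$\mathbf E\log|S_i^+|\le\alpha+\beta-7\gamma\le\ell/m-\gamma.$$
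The lemma follows from Hoeffding's inequality. ∎

### 6.2 Simulating the Observation

We can now prove the main theorem, using the following procedure.

> **Simulation Procedure.** Input: $H$, $\Lambda$ and $h\in\mathbb F_2^\ell$.
>
> 1. Extend $\omega_1,\dots,\omega_m$ to a network $\Phi$ for $H$ and an environment $\omega$, by sampling the remaining gadgets, switches and open vertices.
> 2. Find a $t^*$ with $Ht^*=h$ that agrees with $\Lambda$ on the coordinates that are not free. If there is none, output $\Phi$ and the all-false observation, and stop.
> 3. Sample $x^*$ uniformly among assignments with environment $\omega$, the offsets in $\Lambda$, and $t(x^*)=t^*$.
> 4. Output $\Phi$ and the observation $y$ that takes its linear part from $\Phi(x^*)$ and the outcomes of its product checks from $\Lambda$.

Steps 2 and 3 are linear algebra over $\mathbb F_2$, so the procedure runs in polynomial time.

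**Theorem 6.4.** *Consider either version of the network, and let $(\Phi,y)$ be the output of the Simulation Procedure on a uniform $h$. With probability $1-2^{-\Omega(m)}$, $y$ has no explanation. Yet, assuming LPN, $(\Phi,y)$ is indistinguishable from $(\Phi,\Phi(x))$ for a uniform $x$.*

*Proof.* First suppose that we run the procedure on $h=Ht$. Step 1 gives $(\Phi,\omega)$ its true conditional distribution, and Step 2 succeeds. If we used $t$ in place of $t^*$ in Step 3, the output would be distributed exactly as $(\Phi,\Phi(x))$.

Now $\delta=t+t^*$ lies in $\ker H$ and is supported on free coordinates. When $\omega$ is good, Lemma 5.2 gives a bijection between the assignments allowed in Step 3 for $t$ and those allowed for $t^*$. This bijection preserves the linear part. So the output is within total variation distance $2^{-\Omega(m)}$ of $(\Phi,\Phi(x))$. The second claim now follows from Lemma 6.2.

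Next let $h$ be uniform. The all-false observation has no explanation, because two clauses of one check cannot both be false. So suppose that Step 2 succeeds, that $\omega$ is good, and that $x'$ explains $y$. Apply Lemma 5.3 to $x^*$ and $x'$, and let $t'=t^*+\delta$ for the resulting $\delta$. Then $Ht'=h$.

Take a triple $i$ that is not exceptional. Then $t'^{(i)}$ agrees with $\Lambda_i$ on the coordinates that are not free. On each source link that is on, the source bits of $x'$ equal $t'^{(i)}$ plus the offset recorded in $\Lambda_i$. Since $x'$ reproduces the outcomes of the product checks, we get $t'^{(i)}\in S_i$.

Thus $h$ lies in the image of $\prod_iS_i^+$ under $H$. This image is independent of $h$, so by Lemma 6.3 the event has probability $2^{-\Omega(m)}$. ∎

*Proof of Theorems 1.3 and 1.4.* Explanations can be verified efficiently. So a circuit that finds one with non-negligible probability would distinguish the two distributions in Theorem 6.4. The narrow version gives Theorem 1.3, and the wide version gives Theorem 1.4 whenever $2^{\lfloor(k-4)/2\rfloor}\ge4L$. For the finitely many smaller $k$, pad the checks of the narrow version to width $k$ and increase $C$. ∎

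### 6.3 Growing Width

*Proof of Corollary 1.5.* We may assume $A\ge1$. Take a narrow network $\Phi$, and let $d=\mathrm{poly}(m)$ bound its number of clauses. Let $\kappa=\lceil A\log d\rceil$. Form $m2^\kappa$ disjoint copies of $\Phi$. Give each copy $\kappa$ switches of its own, and add them to all of its clauses. This is a $(\kappa+4,d)$-network of polynomial size.

Given $\Phi(x)$, sample all of the switches. With probability at least $1-e^{-m}$ some copy has all of its switches false. Use $\Phi(x)$ as the observation of the first such copy, and sample the other copies ourselves. The result is a correctly distributed observation of the large network.

The chosen copy contains a false clause, so any explanation sets its switches to false. It therefore restricts to an explanation of $\Phi(x)$, and we can appeal to Theorem 1.3. ∎

## 7 Conclusion

We have shown that a single layer of ORs can hide a uniformly random input, and that it can do so far inside the regime of the Lovász Local Lemma. Two gaps remain.

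The first is width three. Networks of width two can be inverted by 2-SAT. At width three the branching process behind our gadget has mean exactly one, so the construction stops working, and we do not know whether such networks can be one-way.

The second is the degree. The exponent $1/2$ in Theorem 1.4 is the threshold exponent for sampling when every clause is true, but we have not given a matching algorithm for typical observations at fixed $k$.

It would also be interesting to know whether LPN can be replaced by an arbitrary one-way function in $\mathrm{NC}^1$.
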